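# The Price of Many Arms in Offline Nonparametric Contextual Bandits under Relaxed Coverage

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper asks how many arms an offline learner can handle in a nonparametric contextual bandit when only the optimal action is guaranteed to be covered. With finitely many contexts, such coverage makes the number of arms $K$ nearly irrelevant. With continuous contexts, we determine the minimax rate up to constants, jointly in $K$, the sample size and the coverage level. The arms cost a factor $K/\log K$ in sample size. If the optimal arm is unique, the cost is smaller and eventually stops growing, so that even infinitely many unrelated arms can be handled. From $N$ i.i.d. samples at fixed coverage, the minimax rate is then $(N\log N)^{-\alpha\beta(\beta+d)/(d^2+2\alpha\beta^2)}$, for smoothness $\beta$, margin parameter $\alpha$ and dimension $d>2\alpha\beta$. All upper bounds come from one pessimistic algorithm, which pools exact $p$-values across arms.

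## 1 Introduction

In offline policy learning, a decision rule must be built from the records of an earlier policy. When the action set is large, as in recommendation, most actions are rarely tried in any given context. Pessimism addresses this difficulty. In tabular problems it only requires coverage of the optimal action, and its guarantees depend logarithmically on the number of actions (Rashidinejad et al., 2021).

Anonymous (n.d.) carried this relaxed coverage condition over to Hölder-smooth rewards on $[0,1]^d$. Suppose the optimal action is logged with probability at least $1/C^\star$. They show that the minimax suboptimality is $n^{-\gamma}$ up to log factors, where
$$n=\frac{N}{C^\star},\qquad \gamma=\frac{\beta(1+\alpha)}{2\beta+d}.$$

That work holds $K$ constant, and its central step shows why $K$ might matter. The optimal arm can change many times inside a small bin, so their Lemma 5.2 uses the pigeonhole principle to find a near-optimal arm with coverage $1/(KC^\star)$. This loss has no tabular counterpart. *Is it real, and can a margin condition prevent it?*

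### 1.1 Main contributions

First, the loss is real, but it is smaller than the pigeonhole argument suggests. Under the assumptions of Anonymous (n.d.), for all $K\ge3$, $C^\star\ge2$ and $N$, the minimax suboptimality is of order
$$\varepsilon_K=\min\left\{1,\ \Big(\frac{K}{n\log K}\Big)^{\frac{\beta(1+\alpha)}{2\beta+d}}+\Big(\frac Kn\Big)^{\frac{\beta(1+\alpha)}{\beta+d}}\right\}.\tag{1}$$
The bounds match up to constants, and the data may be adaptively collected. The first term dominates when $n\ge K(\log K)^{1+d/\beta}$. For comparison, tracking $K$ through the earlier binning analysis gives $(K\log N)^{(1+\alpha)/2}n^{-\gamma}$, and the earlier lower bound uses two arms.

Second, the answer changes when the optimal arm is unique almost everywhere. Suppose $d>2\alpha\beta$, which is automatic for $d\ge3$. The minimax rate is then of order
$$\eta_K=K^{-\alpha\beta/d}\Big(\frac{K}{n\log K}\Big)^{\gamma}\quad\text{for}\quad K\le K_\star\asymp(n\log n)^{\zeta},\qquad \zeta=\frac{d(d-\alpha\beta)}{d^2+2\alpha\beta^2}.\tag{2}$$
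Beyond $K_\star$ it saturates at
$$(n\log n)^{-\gamma_\infty},\qquad \gamma_\infty=\frac{\alpha\beta(\beta+d)}{d^2+2\alpha\beta^2}<\gamma,\tag{3}$$
even for $K=\infty$. Rate (3) is sharp up to constants for non-adaptive logs with fixed $C^\star$, and up to log factors in general. If $d\le2\alpha\beta$, any number of arms costs only log factors.

For example, let $\alpha=\beta=1$ and $d=3$. Three arms give the rate $N^{-2/5}$. Infinitely many arms give $(N\log N)^{-4/11}$ if the optimum is unique, and make consistent learning impossible in the worst case if ties are allowed.

Finally, once $K$ exceeds a power of $\log N$, rates (1) and (2) are attained without knowing $C^\star$.

### 1.2 Related work

**Nonparametric and offline bandits.** The model comes from Rigollet & Zeevi (2010) and Perchet & Rigollet (2013). Cai et al. (2024) add offline data that cover every arm. The closest work is Anonymous (n.d.). For a given policy class, Jin et al. (2022) obtain rates under optimal-action coverage in terms of the Natarajan dimension, up to logarithms in $N$ and $K$. Our lower bounds build on the bump constructions of Audibert & Tsybakov (2007) and Rigollet & Zeevi (2010).

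**Many arms with few samples each.** Zhang et al. (2024) show that randomizing over poorly sampled arms can improve on arm-by-arm confidence bounds in context-free bandits. Tian et al. (2017) and Vinayak et al. (2019) estimate the distribution of the biases of $K$ coins from $m$ tosses each, with errors $1/m$ and $1/\sqrt{m\log K}$ in two regimes. The same two resolutions underlie (1). Here the learner must select an arm, from unequal and adaptively chosen sample sizes.

**Tools.** Our algorithm draws on exact randomized binomial bounds (Clopper & Pearson, 1934; Stevens, 1950), truncated products of $p$-values (Zaykin et al., 2002), and scale selection in the spirit of Lepski (1991). The analysis uses reward stacks (Lattimore & Szepesvári, 2020) and a sharp-threshold inequality of the type studied by Talagrand (1993). We prove the versions we need.

## 2 Problem setup

The arms are indexed by $[K]$, where $3\le K\le\infty$. The vectors $(X_i,(Y_i^{(a)})_a)$, $i\le N$, are i.i.d. The context law $P_X$ has a density between $\underline c>0$ and $\bar c$ on $[0,1]^d$. Rewards lie in $[0,1]$ and have conditional means $f_a(X_i)$.

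A logger draws $A_i\sim\mu_i(\cdot\mid X_i,\mathcal H_{i-1})$, where $\mathcal H_{i-1}$ is the observed history, and records $(X_i,A_i,Y_i)$ with $Y_i=Y_i^{(A_i)}$. It is *non-adaptive* if $\mu_i$ ignores the history. With $f^\star=\sup_a f_a$, a possibly randomized learned policy has suboptimality
$$\mathsf{Subopt}(\hat\pi)=\mathbb E\big[f^\star(X)-f_{\hat\pi(X)}(X)\big],$$
where $X\sim P_X$ is a fresh context.

### 2.1 Assumptions

**Assumption 2.1 (Smoothness).** For some $\beta\in(0,1]$ and $L>0$, every arm satisfies $|f_a(x)-f_a(x')|\le L\|x-x'\|_2^\beta$.

Define the gap $g(x)=\inf\{f^\star(x)-f_a(x):f_a(x)<f^\star(x)\}$, with $\inf\emptyset=\infty$.

**Assumption 2.2 (Margin).** For some $0<\alpha\le1/\beta$, we have $P_X(g(X)\le t)\le C_\alpha t^\alpha$ for all $t>0$.

For finite $K$ these are the assumptions of Anonymous (n.d.). They allow several arms to tie for the optimum.

### 2.2 Relaxed coverage condition

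**Assumption 2.3 (Coverage).** There is a fixed measurable policy $\pi^\star$ with $f_{\pi^\star(x)}(x)=f^\star(x)$ such that, almost surely,
$$\frac1N\sum_{i=1}^N\mu_i(\pi^\star(x)\mid x,\mathcal H_{i-1})\ge\frac1{C^\star}\qquad\text{for all }x.$$

Let $\mathcal F_K$ be the class of instances satisfying Assumptions 2.1–2.3. Let $\mathcal U_K\subset\mathcal F_K$ contain those whose optimal arm is unique almost everywhere.

Unless stated otherwise, the constants $c,C,n_0$ and those in $\lesssim$ depend only on $d,\alpha,\beta,L,C_\alpha,\underline c,\bar c$. When $d>2\alpha\beta$ and $n\ge n_0$, let $K_\star$ be the largest integer $K$ with $K\le(n\log K)^\zeta$. Every $3\le K\le K_\star$ satisfies this inequality, and $\eta_{K_\star}\asymp(n\log n)^{-\gamma_\infty}$.

## 3 Minimax rates

A heuristic explains the logarithmic gain. Suppose $K$ arms have $m$ observations each, and half of them are better than the rest by $\Delta$. The largest empirical mean lies about $\sqrt{\log K/m}$ above its expectation. A good arm is about $\exp(c\Delta\sqrt{m\log K})$ times likelier than a bad one to reach that height. So $m\asymp1/(\Delta^2\log K)$ should suffice to select a good arm, although no individual mean can then be estimated to accuracy $\Delta$. To keep this gain when counts differ, we use exact tail probabilities.

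The algorithm has three parameters: an integer $H\ge3$, a threshold $\tau\in[\log H,\sqrt H]$, and a coarsest scale $h_0$. A *scale* is a number $h\in\{1,\frac12,\frac14,\dots\}$, and $B_h(x)$ is the dyadic bin of side $h$ containing $x$. Put
$$\Theta=[\tfrac14,\tfrac34],\qquad \delta=\frac\tau H,\qquad \lambda=Ld^{\beta/2},\qquad m_h=\Big\lceil h^{-\beta}+\frac{h^{-2\beta}}{\log H}\Big\rceil .$$

Replace each reward by an independent draw $Z_i\sim\mathrm{Bernoulli}(\frac14+\frac12Y_i)$. Arm $a$ then has mean $\theta_a(x)=\frac14+\frac12f_a(x)\in\Theta$. Let $V$ and $(V_a)_a$ be independent uniforms on $(0,1)$, and define
$$G_m(s,\theta)=\mathbb P(\mathrm{Bin}(m,\theta)+V\ge s).$$

Fix a bin of side $h$. If arm $a$ was played there at least $2^jm_h$ times, where $j\ge0$, let $T_{a,j}$ be $V_a$ plus the sum of its first $2^jm_h$ binary rewards in the bin. The evidence that $a$ exceeds level $\theta$, and the pooled evidence, are
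$$e_a(\theta)=\max_j\ \log_+\frac{\delta\,2^{-j-1}}{G_{2^jm_h}(T_{a,j},\theta)},\qquad W(\theta)=\sum_ae_a(\theta).$$
We set $e_a=0$ if no $j$ is available. These functions are continuous and nonincreasing in $\theta$.

> **Algorithm 1: Pooled lower confidence bound (POOL-LCB)**
>
> **Require:** Test point $x$, offline data, parameters $H,\tau,h_0$.
> 1. For each scale $h\le h_0$, compute $\Lambda_h=\max\{\theta\in\Theta:W(\theta)\ge6\tau\}$ in $B_h(x)$, with $\max\emptyset=-\infty$.
> 2. If every $\Lambda_h=-\infty$, return arm 1. Otherwise choose $\hat h\in\arg\max_h(\Lambda_h-\lambda h^\beta)$.
> 3. Return arm $a$ with probability proportional to $e_a(\Lambda_{\hat h})$, computed in $B_{\hat h}(x)$.

Only the finitely many scales with $m_h\le N$ need to be examined. The quantity
$$k_h=\frac{\underline c\,nh^d}{2m_h}$$
measures how many optimal arms a bin can supply with $m_h$ observations each. For $H=K$, let $h_K$ be the smallest scale with $k_h\ge4K$, or $1$ if there is none.

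**Theorem 3.1.** *Let $K<\infty$. Algorithm 1 with $H=K$, $\tau=\log K$ and $h_0=h_K$ satisfies*
$$\sup_{\mathcal F_K}\mathsf{Subopt}(\hat\pi)\lesssim\varepsilon_K.$$

The proof is in Section 5.2. For constant $K$, the theorem also removes the log factors left open by Anonymous (n.d.).

When the optimum is unique, frequent switching forces small gaps. The margin condition therefore limits the region in which coverage can be split among many arms.

**Theorem 3.2.** *Suppose $d>2\alpha\beta$ and $n\ge n_0$.*

*(a) If $K\le K_\star$, the policy of Theorem 3.1 satisfies $\sup_{\mathcal U_K}\mathsf{Subopt}(\hat\pi)\lesssim\eta_K$.*

*(b) There are inputs, independent of $K\le\infty$, for which Algorithm 1 satisfies $\mathsf{Subopt}(\hat\pi)\lesssim(N\log N)^{-\gamma_\infty}$ on every instance of $\mathcal U_K$ with a non-adaptive logger. In this part, the constant and $n_0$ may depend on $C^\star$.*

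The proof is in Appendix A.1. The next theorem gives matching lower bounds. Put $c_0=\min\{L,1\}/12$ and $\varepsilon_\infty=1$.

**Theorem 3.3.** *Suppose $C^\star\ge2$ and $C_\alpha\ge3dc_0^{-\alpha}$. Every learning rule satisfies the following, even when the data are i.i.d.*

*(a) $\sup_{\mathcal F_K}\mathsf{Subopt}\gtrsim\varepsilon_K$.*

*(b) If $n\ge n_0$, then $\sup_{\mathcal U_K}\mathsf{Subopt}\gtrsim n^{-\gamma}$. If also $d>2\alpha\beta$, then $\sup_{\mathcal U_K}\mathsf{Subopt}\gtrsim\eta_{\min\{K,K_\star\}}$.*

The proof is in Appendix B. Part (b) holds even if the logger is known to the learner, and so does part (a) when the first term of (1) dominates. Saturation occurs at $K_\star$ because the region of rapid switching has then shrunk to a single bin.

## 4 Adaptivity to the coverage coefficient

In Theorem 3.1, $C^\star$ is used only to exclude coarse scales. With enough arms, pooling makes false evidence so unlikely that all scales can be admitted.

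**Theorem 4.1.** *Let $N\ge3$, and run Algorithm 1 with $h_0=1$ and $\tau=\log N$.*

*(a) If $H=K$ and $\log^2N\le K\le N$, then $\sup_{\mathcal F_K}\mathsf{Subopt}\lesssim\varepsilon_K$.*

*(b) If $H=K$, $d>2\alpha\beta$, $n\ge n_0$ and $(\log N)^{3d(1+\alpha)/(d-2\alpha\beta)}\le K\le K_\star$, then $\sup_{\mathcal U_K}\mathsf{Subopt}\lesssim\eta_K$.*

*(c) If $H=N$, then for every $K\le\infty$, with $\tilde n=n/\log^2N$,*
$$\sup_{\mathcal U_K}\mathsf{Subopt}\lesssim\begin{cases}\tilde n^{-\gamma_\infty},&d>2\alpha\beta,\\ \tilde n^{-\gamma}\log N,&d\le2\alpha\beta.\end{cases}$$

Part (a) is proved in Section 5.2 and the other parts in Appendix A.1. These inputs involve neither $C^\star$ nor $\alpha$, and all three parts allow adaptive loggers.

## 5 Proof of main results

The analysis rests on two facts about a fixed bin $B$ of side $h$. The first is that arms below a level produce little evidence for it.

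**Lemma 5.1.** *Suppose $\min\{K,N\}\le H$. Let $\theta\in\Theta$ and $u\ge0$.*

*(a) If $\theta_a\le\theta$ on $B$ for all $a$, then $\mathbb P(W(\theta)\ge6\tau)\le e^{-2\tau}$.*

*(b) $\mathbb E\sum_{a:\,\sup_B\theta_a\le\theta-u}e_a(\theta)\le2\tau e^{-cu/h^\beta}$.*

*For a non-adaptive logger and any $K$, both bounds also hold conditionally on all contexts and actions, whenever at most $H$ arms are played at least $m_h$ times in $B$.*

The second is that near-optimal arms together produce enough evidence, unless coverage is split too finely. Define
$$\nu_a=\frac{n\,P_X(B\cap\{\pi^\star=a\})}{m_h},\qquad \ell_h=\max\{2,\log(H/k_h)\}.$$
Call arm $a$ *heavy* if $\nu_a\ge\ell_h^2$. Call $B$ *rich* if $k_h\ge2\tau^2$ and $\pi^\star$ selects a heavy arm on at least half of the mass of $B$. Let $\rho_h$ be the total mass of the bins of side $h$ that are not rich.

**Lemma 5.2.** *Let $B$ be rich, $\theta\in\Theta$ and $u>0$. If every heavy arm has $\theta_a\ge\theta+u$ on $B$, then for any $K\le\infty$,*
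$$\mathbb P(W(\theta)<6\tau)\le Ce^{-cu/h^\beta}.$$

Both lemmas are proved in Appendix A.2. They yield the following bound, from which all our upper bounds follow. Sums over $h$ run over scales.

**Proposition 5.3.** *Suppose $\min\{K,N\}\le H$, and either $h_0=1$ or $\rho_{h_0}=0$. For every scale $h_1\le h_0$,*
$$\mathsf{Subopt}(\hat\pi)\lesssim h_1^{\beta(1+\alpha)}+\sum_{h_1\le h\le h_0}h^\beta\rho_h+e^{-\tau}h_0^{\beta(1+\alpha)}.\tag{4}$$
*For a non-adaptive logger, the condition $\min\{K,N\}\le H$ can be replaced by $H\ge2\bar cNh_0^d/m_{h_0}$, at the cost of adding $\exp(-\bar cNh_0^d/3)$ to (4).*

### 5.1 Proof of Proposition 5.3

#### 5.1.1 Control of the pointwise loss

Fix $x$ and a scale $h\le h_0$ with $B_h(x)$ rich. Write $R=f^\star(x)-f_{\hat\pi(x)}(x)$ and $\theta^\star=\frac14+\frac12f^\star(x)$. We claim that for all $v>0$,
$$\mathbb P(R\ge v)\le Ce^{-c\sqrt{v/h^\beta}}+e^{-\tau}\sum_{h'\le h_0}e^{-cv/h'^\beta}.\tag{5}$$

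Put $w=\sqrt{vh^\beta}$. We may assume $v\le f^\star(x)$. By enlarging $C$, we may also assume that $v/h^\beta$ is large enough for $\lambda h^\beta\le w\le v/12$. In particular, $\theta^\star-3w\ge1/4$.

On a bin of side $h$, each $\theta_a$ and their supremum vary by at most $\lambda h^\beta/2$. A heavy arm is optimal somewhere in $B_h(x)$, so it satisfies $\theta_a\ge\theta^\star-w$ throughout that bin. Lemma 5.2 gives $\Lambda_h\ge\theta^\star-2w$, except with probability $Ce^{-cw/h^\beta}$. On this event, the choice of $\hat h$ implies
$$\Lambda_{\hat h}\ge\vartheta_{\hat h},\qquad\text{where }\vartheta_{h'}=\theta^\star-3w+\lambda h'^\beta .$$

It remains to bound the probabilities of the events $E_{h'}=\{\hat h=h',\ \Lambda_{h'}\ge\vartheta_{h'},\ R\ge v\}$. Such an event is empty unless $\vartheta_{h'}\in\Theta$.

Call an arm *bad* if its loss at $x$ is at least $v$. On $B_{h'}(x)$, a bad arm satisfies
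$$\theta_a\le\theta^\star-v/2+\lambda h'^\beta/2\le\vartheta_{h'}-v/4 .$$
If $\hat h=h'$ and $\Lambda_{h'}\ge\vartheta_{h'}$, step 3 draws a bad arm with probability at most $\sum_{a\text{ bad}}e_a(\vartheta_{h'})/(6\tau)$. Lemma 5.1(b) therefore gives
$$\mathbb P(E_{h'})\le e^{-cv/h'^\beta}.$$

Over the scales with $\lambda h'^\beta<6w$, these bounds sum to at most $Ce^{-cv/w}$. At every other scale, $\vartheta_{h'}\ge\theta^\star+\lambda h'^\beta/2$, so Lemma 5.1(a) also gives $\mathbb P(E_{h'})\le e^{-2\tau}$. There we use the geometric mean of the two bounds. Since $v/w=w/h^\beta=\sqrt{v/h^\beta}$, this proves (5).

#### 5.1.2 Integration over contexts

Either $R=0$ or $R\ge g(x)$. Integrating (5) thus gives
$$\mathbb ER\lesssim\Psi_h(x)+e^{-\tau}\sum_{h'\le h_0}\Psi_{h'}(x),\qquad \Psi_h(x)=h^\beta e^{-c\sqrt{g(x)/h^\beta}}.\tag{6}$$
By the margin condition,
$$\int\Psi_h\,dP_X=h^\beta\int_0^\infty ce^{-cy}P_X(g\le y^2h^\beta)\,dy\lesssim h^{\beta(1+\alpha)}.$$

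If $B_{h_1}(x)$ is rich, apply (6) at scale $h_1$. Otherwise let $h$ be the largest scale in $[h_1,h_0]$ with $B_h(x)$ not rich. If $h<h_0$, apply (6) at scale $2h$ and use $\Psi_{2h}\le2h^\beta$. If $h=h_0$, then $h=1$ by hypothesis, and $R\le h^\beta$. Integrating over $x$ yields (4).

For the last assertion, Chernoff's bound shows that $B_{h_0}(x)$ contains at most $2\bar cNh_0^d$ contexts, except with probability $\exp(-\bar cNh_0^d/3)$. On that event, at most $H$ arms reach $m_{h'}\ge m_{h_0}$ plays in any $B_{h'}(x)$. Repeat the argument on this event, using the conditional form of Lemma 5.1. ∎

### 5.2 Proof of Theorems 3.1 and 4.1(a)

If no scale has $k_h\ge4K$, then $n\lesssim K$ and the claims are trivial. Otherwise $k_{h_K/2}<4K$, which gives
$$h_K\lesssim\Big(\frac K{n\log K}\Big)^{\frac1{2\beta+d}}+\Big(\frac Kn\Big)^{\frac1{\beta+d}}.\tag{7}$$

For $h\ge h_K$ we have $k_h\ge4K\ge2\tau^2$ and $\ell_h=2$. In each bin, the arms that are not heavy account for mass at most $4Km_h/n\le\underline ch^d/2$. Hence $\rho_h=0$.

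Apply (4) with $h_1=h_K$. Its last term is at most $h_K^{\beta(1+\alpha)}$ in Theorem 3.1, and equals $1/N\le\varepsilon_K$ in Theorem 4.1(a). Now (7) gives both claims. ∎

## 6 Discussion

With continuous contexts, coverage of the optimal action can be split among many nearly equivalent arms, and this carries a polynomial price. Pooling their evidence recovers a logarithmic factor, which is the most that can be recovered. A unique optimum and a margin condition cap the price.

Some gaps remain. For $\mathcal U_K$, our bounds match only up to log factors when $d\le2\alpha\beta$, and also when $K>K_\star$ and either the logger is adaptive or $C^\star$ grows. We also do not determine the exact cost of not knowing $C^\star$ when there are few arms.

## References

Anonymous. Offline policy learning for nonparametric contextual bandits under relaxed coverage. Manuscript under double-blind review, n.d.

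J.-Y. Audibert and A. B. Tsybakov. Fast learning rates for plug-in classifiers. *Annals of Statistics*, 35, 2007.

C. Cai, T. T. Cai, and H. Li. Transfer learning for contextual multi-armed bandits. *Annals of Statistics*, 52, 2024.

C. J. Clopper and E. S. Pearson. The use of confidence or fiducial limits illustrated in the case of the binomial. *Biometrika*, 26, 1934.

Y. Jin, Z. Ren, Z. Yang, and Z. Wang. Policy learning "without" overlap: Pessimism and generalized empirical Bernstein's inequality. arXiv:2212.09900, 2022.

T. Lattimore and C. Szepesvári. *Bandit Algorithms*. Cambridge University Press, 2020.

O. V. Lepski. On a problem of adaptive estimation in Gaussian white noise. *Theory of Probability and Its Applications*, 35, 1991.

V. Perchet and P. Rigollet. The multi-armed bandit problem with covariates. *Annals of Statistics*, 41, 2013.

P. Rashidinejad, B. Zhu, C. Ma, J. Jiao, and S. Russell. Bridging offline reinforcement learning and imitation learning: A tale of pessimism. *NeurIPS*, 2021.

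P. Rigollet and A. Zeevi. Nonparametric bandits with covariates. arXiv:1003.1630, 2010.

W. L. Stevens. Fiducial limits of the parameter of a discontinuous distribution. *Biometrika*, 37, 1950.

M. Talagrand. Isoperimetry, logarithmic Sobolev inequalities on the discrete cube, and Margulis' graph connectivity theorem. *Geometric and Functional Analysis*, 3, 1993.

K. Tian, W. Kong, and G. Valiant. Learning populations of parameters. *NeurIPS*, 2017.

R. K. Vinayak, W. Kong, G. Valiant, and S. M. Kakade. Maximum likelihood estimation for learning populations of parameters. arXiv:1902.04553, 2019.

D. V. Zaykin, L. A. Zhivotovsky, P. H. Westfall, and B. S. Weir. Truncated product method for combining p-values. *Genetic Epidemiology*, 22, 2002.

R. Zhang, Y. Zhai, and A. Zanette. Is offline decision making possible with only few samples? Reliable decisions in data-starved bandits via trust region enhancement. arXiv:2402.15703, 2024.

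## A Proof of upper bounds

### A.1 Unique optimal arms

**Lemma A.1.** *On $\mathcal U_K$, if $k_h\ge2\tau^2$, then $\rho_h\lesssim(\ell_h^2m_h/n)^{\alpha\beta/d}$. Moreover, $\rho_h<\underline ch^d$ implies $\rho_h=0$.*

*Proof.* Define $r$ by $r^d=\ell_h^2m_h/(\underline cn)=\ell_h^2h^d/(2k_h)$. Since $\ell_h\le2\tau$, we have $r\le h$.

Suppose the optimal arm at $x$ is unique and $g(x)>2\lambda r^\beta$. That arm remains uniquely optimal on a cube of side $r$ that contains $x$ and lies in $B_h(x)$. It is therefore heavy. So in a bin that is not rich, at least half of the mass has $g\le2\lambda r^\beta$. Hence $\rho_h\le2C_\alpha(2\lambda r^\beta)^\alpha$.

The last claim holds because every bin has mass at least $\underline ch^d$. ∎

We also use the bound $m_h\le3h^{-2\beta}$, which gives
$$k_h\ge\underline c\,nh^{2\beta+d}/6.\tag{8}$$

**Proof of Theorems 3.2(a) and 4.1(b).** Put $\bar h=(K/(n\log K))^{1/(2\beta+d)}$. Rearranging $K\le(n\log K)^\zeta$ gives
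$$\bar h^{\,d-\alpha\beta}\le K^{-\alpha\beta/d},\qquad\text{and hence}\qquad \bar h^\beta\log K\lesssim1.\tag{9}$$
Since $K_\star=o(n)$, some scale has $k_h\ge4K$. By (7) and (9), $h_K\lesssim\bar h$.

Let $h_1\le h_K$ be the smallest scale with $k_h\ge2\tau^2$. By (8), $h_1^{\beta(1+\alpha)}\lesssim(\tau^2/n)^\gamma$.

Section 5.2 shows that $\rho_h=0$ for $h\ge h_K$. For $h=2^{-s}h_K$, we have
$$k_h\gtrsim2^{-s(2\beta+d)}K,\qquad \ell_h\lesssim1+s,\qquad m_h/n\lesssim2^{2\beta s}h_K^d/K .$$
Lemma A.1 and $d>2\alpha\beta$ give
$$\sum_{h\ge h_1}h^\beta\rho_h\lesssim K^{-\alpha\beta/d}h_K^{\beta(1+\alpha)}\sum_{s\ge0}(1+s)\,2^{-s\beta(1-2\alpha\beta/d)}\lesssim\eta_K .$$

Next,
$$\frac{(\tau^2/n)^\gamma}{\eta_K}=\Big(\tau^2\log K\cdot K^{-\frac{d-2\alpha\beta}{d(1+\alpha)}}\Big)^\gamma,$$
which is bounded under the hypotheses of either theorem.

The last term of (4) is $h_K^{\beta(1+\alpha)}/K\lesssim\eta_K$ in Theorem 3.2(a). In Theorem 4.1(b) it is $1/N\le(\tau^2/n)^\gamma$. ∎

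**Proof of Theorem 3.2(b).** Constants may now depend on $C^\star$. Let $h_\star=(N\log N)^{-\alpha\beta/(d^2+2\alpha\beta^2)}$, so that
$$(h_\star^{2\beta}N\log N)^{-\alpha\beta/d}=h_\star^d,\qquad h_\star^{\beta+d}=(N\log N)^{-\gamma_\infty}.$$
For a constant $A\ge1$ to be fixed, choose a scale $h_0\in[Ah_\star,2Ah_\star)$ and set
$$H=\lceil2\bar cNh_0^{2\beta+d}\log N\rceil,\qquad\tau=\log N.$$

For large $N$ we have $N^{\zeta/2}\le H\le N$, so these inputs are admissible. For $h\le h_0$,
$$h^{-2\beta}/\log N\le m_h\lesssim h^{-2\beta}/\log N.$$
Consequently $H\ge2\bar cNh_0^d/m_{h_0}$ and $k_{h_0}\gtrsim H$.

Take $h_1$ as in the previous proof. For $h=2^{-s}h_0\ge h_1$, we have $\ell_h\lesssim1+s$, and Lemma A.1 gives
$$\rho_h\lesssim(1+s)\,2^{2\alpha\beta^2s/d}\,h_\star^d .$$
The implied constant does not depend on $A$ once $N$ is large. Fix $A$ so that $\rho_{h_0}<\underline ch_0^d$, which forces $\rho_{h_0}=0$.

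The non-adaptive form of Proposition 5.3 now applies. The sum in (4) is $O(h_\star^{\beta+d})$. The remaining terms are at most of order $(\log^2N/N)^\gamma$, $1/N$ and $\exp(-\bar cNh_0^d/3)$. They are negligible because $\gamma_\infty<\gamma\le1$ and $Nh_0^d$ grows polynomially. ∎

**Proof of Theorem 4.1(c).** We may assume that $\tilde n$ is large. By (8), there is a scale $h_1\asymp\tilde n^{-1/(2\beta+d)}$ with $k_{h_1}\ge2\tau^2$. The first and last terms of (4) are then $O(\tilde n^{-\gamma})$. For $h\ge h_1$, Lemma A.1 gives
$$\rho_h\lesssim(\tilde nh^{2\beta})^{-\alpha\beta/d}.$$

If $d\le2\alpha\beta$, the resulting bound on $h^\beta\rho_h$ is largest at $h_1$, where it is $O(\tilde n^{-\gamma})$. There are $O(\log N)$ scales.

If $d>2\alpha\beta$, that bound increases geometrically with the scale. The last claim of Lemma A.1 gives $\rho_h=0$ unless $h\lesssim\tilde n^{-\alpha\beta/(d^2+2\alpha\beta^2)}$. The sum is therefore $O(\tilde n^{-\gamma_\infty})$. ∎

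### A.2 Proof of helper lemmas

#### A.2.1 Shifting a binomial tail

The *odds* of an event of probability $q$ are $q/(1-q)$.

**Lemma A.2.** *Fix $m\ge1$ and $s\in(0,m+1)$, and let $z(\theta)$ be the log-odds of $G_m(s,\theta)$. Then $z$ is increasing, and for $\theta,\theta'\in\Theta$,*
$$|z(\theta')-z(\theta)|\ge c\,|\theta'-\theta|\min\{m,\sqrt{m|z(\theta)|}\}.$$

*Proof.* Let $S\sim\mathrm{Bin}(m,\theta)$, $E=\{S+V\ge s\}$ and $q=\mathbb P(E)$. Suppose first that $q\le1/2$. Differentiation gives
$$z'(\theta)=\frac{\mathbb E[S-m\theta\mid E]}{\theta(1-\theta)(1-q)}\ge\mathbb E[S-m\theta\mid E].$$
With $s_0=\lfloor s\rfloor$, we have $\{S>s_0\}\subset E\subset\{S\ge s_0\}$. So any event $E'$ with $\mathbb P(E')\ge q$ satisfies
$$\mathbb E[S\mid E']\le s_0+\mathbb E(S-s_0)_+/q=\mathbb E[S\mid E].$$

Split the trials into $b=\min\{m,\lfloor\log_2(1/q)\rfloor\}$ groups, each of size at least $m/(2b)$. Let $E'$ be the event that every group sum lies in the upper half of its distribution, with ties broken by independent randomization. Then $\mathbb P(E')=2^{-b}\ge q$.

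A group sum $S'$ has variance $\sigma^2\ge3/16$, so its fourth central moment is at most $3\sigma^4+\sigma^2\le9\sigma^4$. Hölder's inequality gives $\mathbb E|S'-\mathbb ES'|\ge\sigma/3$. Conditioning on the upper half raises the mean of $S'$ by
$$\mathbb E|S'-\operatorname{med}S'|\ge\tfrac12\mathbb E|S'-\mathbb ES'|\gtrsim\sqrt{m/b}.$$
Summing over groups,
$$z'\gtrsim\sqrt{mb}\gtrsim\min\{m,\sqrt{m|z|}\}.$$
The symmetry $(S,V,\theta)\mapsto(m-S,1-V,1-\theta)$ gives the same bound when $q\ge1/2$.

Let $I$ be the interval between $z(\theta)$ and $z(\theta')$. We may assume $z(\theta)\ne0$. Then
$$|\theta'-\theta|\lesssim\int_I\Big(\frac1m+\frac1{\sqrt{m|y|}}\Big)dy\le\frac{|I|}m+\frac{4|I|}{\sqrt{m|z(\theta)|}}.$$
For the last step, if $|I|\le|z(\theta)|/2$, use $|y|\ge|z(\theta)|/2$ on $I$. Otherwise use $\int_I|y|^{-1/2}dy\le2\sqrt{2|I|}$. ∎

We apply the lemma as follows. Let $m=2^jm_h$, $S\sim\mathrm{Bin}(m,\theta')$ and $p=G_m(S+V,\theta)$. If $\theta'=\theta$, then $p$ is uniform. A level $0<q\le\delta/2$ has odds at most $2q\le H^{-1/2}$. Also $\min\{m,\sqrt{m\log H}\}\ge2^{j/2}h^{-\beta}$. Hence there is a universal $c_1>0$ such that, with $t=c_1|\theta'-\theta|/h^\beta$,
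$$\mathbb P(p\le q)\le2qe^{-t}\qquad\text{if }\theta'\le\theta,\tag{10}$$
$$\operatorname{odds}(p\le q)\ge qe^{t2^{j/2}}\qquad\text{if }\theta'\ge\theta.\tag{11}$$

#### A.2.2 Reward stacks

A *stack* consists of a sequence of independent uniforms and one further uniform, which serves as $V_a$. Give each arm its own stack and generate the data sequentially.

Draw $X_i$ and $A_i$ as usual. If $X_i\in B$, read the next unused entry $U$ of the stack of $A_i$ and set $Z_i=\mathbf 1\{U\le\theta_{A_i}(X_i)\}$. Then draw $Y_i$ from its conditional law given $(X_i,A_i,Z_i)$.

Each entry is selected before it is read, so the data have the correct joint law. This holds whether stacks are assigned in advance or in the order in which arms first appear in $B$.

#### A.2.3 Proof of Lemma 5.1

Assign stacks in order of first appearance, so that only the first $H$ are used. We may assume $\theta-u\in\Theta$, since otherwise the sum in (b) is empty.

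Let $\bar e_k$ be the evidence for level $\theta$ computed from stack $k$, using the rewards $\mathbf 1\{U\le\theta-u\}$ and all $j\ge0$. These variables are independent. An arm that holds stack $k$ and has $\sup_B\theta_a\le\theta-u$ satisfies $e_a(\theta)\le\bar e_k$.

For $u=0$, a union bound over $j$ gives $\mathbb P(\bar e_k>y)\le\delta e^{-y}$ for $y\ge0$. Thus $\mathbb Ee^{\bar e_k/2}\le1+\delta$, and
$$\mathbb P(W(\theta)\ge6\tau)\le e^{-3\tau}(1+\delta)^H\le e^{-2\tau}.$$

For general $u$, (10) gives $\mathbb P(\bar e_k>y)\le2\delta e^{-y-c_1u/h^\beta}$. Integrating over $y$ and summing over $k\le H$ proves (b).

For a non-adaptive logger, the binary rewards remain independent, with means $\theta_{A_i}(X_i)$, given all contexts and actions. Apply the same argument to the arms played at least $m_h$ times in $B$. All other arms have $e_a=0$. ∎

#### A.2.4 Proof of Lemma 5.2

Assign stacks in advance. Put $t=c_1u/h^\beta$. By enlarging $C$, we may assume $t\ge384$. For each heavy arm, choose $j=j(a)$ with $\nu_a/4<2^j\le\nu_a/2$, and set
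$$\delta_a=\delta2^{-j-1}\ge\delta/\nu_a,\qquad y_a=t2^{j/2}/2\ge t\sqrt{\nu_a}/4,\qquad o_a=\delta_ae^{y_a}.$$
Let $p_a$ be the $p$-value at level $\theta$ computed from the first $2^jm_h$ entries of its stack, using the rewards $\mathbf 1\{U\le\theta+u\}$. The variables $\xi_a=\log_+(\delta_a/p_a)$ are independent. If $a$ is played at least $2^jm_h$ times in $B$, then $e_a(\theta)\ge\xi_a$.

*The stacks contain enough evidence.* By (11), the event $\{\xi_a\ge y_a\}$ has odds at least $o_a$. Since $(1+\delta_a)^2\le1+3\delta_a\le1+o_a$,
$$\mathbb Ee^{-\xi_a}\le\frac{1+\delta_a}{1+o_a}\le(1+o_a)^{-1/2}.$$
We claim that
$$\log(1+o_a)\ \ge\ \min\{1,\delta_ae^{y_a/2}\}\,\frac{y_a}2\ \ge\ \frac{t\tau}8\min\Big\{1,\frac{\nu_a}{k_h}\Big\}.\tag{12}$$
The first inequality follows from $\log(1+by)\ge\min\{1,b\}\log(1+y)$.

For the second, suppose first that $\delta_ae^{y_a/2}\ge1$. Then $k_h\ge\tau^2$ gives $y_a/2\ge(t\tau/8)\sqrt{\nu_a/k_h}$, which suffices. Otherwise, use $y_a/2\ge t/8$ together with
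$$\delta_ae^{y_a/2}\ge\frac{\delta}{\nu_a}e^{3\sqrt{\nu_a}}\ge\delta\nu_ae^{\sqrt{\nu_a}}\ge\delta\nu_a\frac H{k_h}=\frac{\tau\nu_a}{k_h}.$$
Here we used $\nu\le e^{\sqrt\nu}$ and the definition of a heavy arm.

Richness gives $\sum_{a\text{ heavy}}\nu_a\ge k_h$, so the right sides of (12) sum to at least $t\tau/8$. By Markov's inequality,
$$\mathbb P\Big(\sum_{a\text{ heavy}}\xi_a<12\tau\Big)\le e^{12\tau-t\tau/16}\le e^{-t/32}.$$

*The logger reveals most of it.* Condition on the stacks. Let $N_a$ count the plays of $a$ in $B$, and put $q_i=\int_B\mu_i(a\mid x,\mathcal H_{i-1})\,dP_X(x)$. This is still the conditional probability of such a play in round $i$. Coverage gives $\sum_iq_i\ge\nu_am_h$ almost surely.

Iterating conditional expectations gives $\mathbb E\exp\{-N_a+(1-e^{-1})\sum_iq_i\}\le1$. Therefore
$$\mathbb P(N_a<\nu_am_h/2\mid\text{stacks})\le e^{-\nu_am_h/8}\le e^{-m_h/2}.$$
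The $\xi_a$ are fixed under this conditioning. By Markov's inequality, the arms with too few plays carry more than half of $\sum_a\xi_a$ with probability at most $2e^{-m_h/2}$. This is at most $2e^{-u/h^\beta}$, because $u\le1/2$.

Outside the two exceptional events, $W(\theta)\ge6\tau$. ∎

## B Proof of Theorem 3.3

Contexts are uniform, rewards are Bernoulli, and distances are in the sup norm. Arms not used in a construction have mean zero and are never logged. Each construction therefore also applies to every larger $K$.

**Step 1: the common geometry.** Let $1/h$ be an integer, and let $r\le h$ satisfy
$$r^{\alpha\beta}\ge h^d.\tag{13}$$
This always holds for $r=h$. Put $D=[0,h\lfloor r^{\alpha\beta/d}/h\rfloor]^d$, so that $2^{-d}r^{\alpha\beta}\le|D|\le r^{\alpha\beta}$. Tile $D$ with bins of side $h$. Set $\varphi(x)=c_0\operatorname{dist}(x,\partial B)^\beta$ on each such bin $B$, and $\varphi=0$ elsewhere.

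In each construction below, $r$ divides $h$, and almost everywhere
$$g(x)\ge c_0\operatorname{dist}(x,\text{grid of side }r)^\beta\ \text{ on }D,\qquad g(x)\ge c_0\operatorname{dist}(x,D)^\beta\ \text{ off }D.$$
For $s=(t/c_0)^{1/\beta}\le1$, it follows from $\alpha\beta\le1$ that
$$P_X(g\le t)\le ds+|D|\min\{1,2ds/r\}\le3ds^{\alpha\beta}\le C_\alpha t^\alpha .$$
For $t>c_0$ the margin condition is trivial. Each mean reward will be a constant plus at most two functions of the form $c_0\operatorname{dist}(\cdot,F)^\beta$, so smoothness holds too.

Each bin will have a random set of *good* arms, and any other arm will lose at least $\varphi(x)$ at $x$. Suppose that at each $x\in D$ every learner misses the good set with probability at least $c$. Then the Bayes risk is at least
$$c\int_D\varphi\asymp r^{\alpha\beta}h^\beta.\tag{14}$$

**Step 2: a family of paired arms.** Let $K<\infty$ and set
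$$\bar h=\Big(\frac K{n\log K}\Big)^{\frac1{2\beta+d}},\qquad h=\frac1{\lceil1/\bar h\rceil},\qquad M=\Big\lfloor\Big(\frac{K-1}2\Big)^{1/d}\Big\rfloor,\qquad k=M^d\asymp K.$$
Split each bin of $D$ into $k$ cells of side $h/M$. Let $\psi_l(x)=c_0\operatorname{dist}(x,\partial Q)^\beta$ if $x$ lies in the $l$-th cell $Q$ of its bin, and $\psi_l(x)=0$ otherwise.

The arms are $0$ and $(l,\sigma)$, for $l\in[k]$ and $\sigma=\pm1$. Draw independent uniform signs $\omega_{B,l}$. For $\chi\in\{0,1\}$, define
$$f_0(x)=\tfrac12+\chi c_0\operatorname{dist}(x,D)^\beta,\qquad f_{(l,\sigma)}(x)=\tfrac12+\varphi(x)\mathbf 1\{\sigma=\omega_{B,l}\}+\chi\psi_l(x),$$
where $B$ is the bin containing $x$. The good arms of $B$ are the arms $(l,\omega_{B,l})$.

In the $l$-th cell, the logger plays each of $(l,\pm1)$ with probability $1/C^\star$, and arm 0 otherwise. Outside $D$ it plays arm 0. This logger does not depend on $\omega$. It covers the optimal policy that plays $(l,\omega_{B,l})$ in the $l$-th cell of $B$ and arm 0 outside $D$.

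For $\chi=0$, the gap bounds of Step 1 hold with $r=h$. For $\chi=1$, they hold with $r=h/M$ because $\psi_l\le\varphi$, and the optimal arm is unique almost everywhere.

**Step 3: no pair can be resolved.** Assume $h^\beta\log K\lesssim1$. The likelihood of each observation involves at most one sign, so the signs are independent under the posterior. Fix $B$, and let $\Gamma_l$ be the posterior log-odds of $\omega_{B,l}=1$.

Given $\omega$, the variable $\Gamma_l$ is a sum of $N$ independent log-likelihood ratios. Each is nonzero with probability at most $p=2h^d/(kC^\star)$. The relevant means lie in $[1/2,2/3]$, so each ratio is $O(h^\beta)$ in absolute value. Its expectation is, up to sign, a Kullback–Leibler divergence of size $O(ph^{2\beta})$. With $s=\log K$, we obtain
$$\mathbb Ee^{\pm s\Gamma_l}\le\exp(CNps^2h^{2\beta}).$$
Hence
$$\mathbb E\max_l|\Gamma_l|\le\frac{\log(2k)+CNps^2h^{2\beta}}{s}\lesssim1+\frac{nh^{2\beta+d}\log K}{K}\lesssim1 .$$

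Whichever arm is chosen, its posterior probability of not being good is at least $1/(1+e^{\max_l|\Gamma_l|})$. By Markov's inequality, this has expectation at least $c$. So (14) applies.

To prove part (b), take $\chi=1$. Using three arms gives $r=h$ and the bound $n^{-\gamma}$. If $d>2\alpha\beta$ and $K\le K_\star$, then $r\ge hK^{-1/d}$, and (9) yields both (13) and $h^\beta\log K\lesssim1$. Then (14) is of order $\eta_K$. For $K>K_\star$, use only $K_\star$ arms.

For part (a), take $\chi=0$. When $K=3$, (14) is of order $\varepsilon_3$. When $\bar h^\beta\log K\le1$, the first term of (1) dominates, and (14) is again of order $\varepsilon_K$. In the remaining case, $K\ge4$ and the second term dominates.

**Step 4: the sparse regime.** Let
$$\kappa=\lfloor(K-1)/3\rfloor\ge K/6,\qquad r=h=\frac1{\lceil(n/K)^{1/(\beta+d)}\rceil},\qquad p_0=\frac1{2\kappa C^\star}.$$
For each bin of $D$, independently draw its good set $S_B$ uniformly from the subsets of $[3\kappa]$ of size $2\kappa$ or $2\kappa+1$. The larger size has probability $\kappa/(3\kappa+1)\ge1/4$. Put $f_0=\frac12$ and $f_a=\frac12+\varphi\mathbf 1\{a\in S_B\}$ for $a\in[3\kappa]$.

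Divide each bin into $T$ pieces of equal volume. On each piece, let $\pi^\star$ be an independent uniform element of $S_B$. On $B$ the logger plays:

- $\pi^\star(x)$ with probability $|S_B|p_0\ge1/C^\star$;
- each arm of $[3\kappa]\setminus S_B$ with probability $p_0(1+2\varphi(x))$;
- arm 0 with the remaining probability, which is at least $1/8$.

Outside $D$, both $\pi^\star$ and the logger play arm 0. Every realization is an instance of $\mathcal F_K$ with i.i.d. data.

As $T\to\infty$, the logged contexts in $D$ fall in distinct pieces with probability tending to one. After averaging over $\pi^\star$, the data therefore converge in total variation to data in which each good arm is played with probability $p_0$. The loss is bounded and does not depend on $\pi^\star$, so it suffices to bound the Bayes risk in this limiting model.

Fix $x\in B$. Compare a good set $S$ of size $2\kappa+1$ with $S\setminus\{a\}$, where $a\in S$. For one observation in $B$, the likelihood ratio of the former to the latter is:

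- exactly 1 for a success of arm $a$;
- at most 1 for a failure of arm $a$;
- at most $1+16p_0c_0h^\beta$ for a play of arm 0;
- exactly 1 otherwise.

Let $E$ be the event that at most $2Nh^d$ contexts fall in $B$. It has probability at least $1/2$ and is independent of $S_B$. On $E$, the full likelihood ratio is at most $\exp(16c_0nh^{\beta+d}/\kappa)\le e^8$.

The map $(S,a)\mapsto(S\setminus\{a\},a)$ is injective and preserves prior weights. Hence
$$\mathbb P\big(|S_B|=2\kappa+1,\ E,\ \hat\pi(x)\in S_B\big)\le e^8\,\mathbb P(\hat\pi(x)\notin S_B).$$
It follows that
$$\tfrac18\le\mathbb P(|S_B|=2\kappa+1,\ E)\le(1+e^8)\,\mathbb P(\hat\pi(x)\notin S_B).$$
Now (14) gives the lower bound $\min\{1,K/n\}^{\beta(1+\alpha)/(\beta+d)}$, up to a constant. For $K=\infty$, use $\lceil n\rceil+3$ arms. This completes part (a). ∎
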